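\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\X}{\vect X}
\newcommand{\Y}{\vect Y}
\newcommand{\Z}{\vect Z}
\newcommand{\eps}{\vect\epsilon}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\sM}{\mathsf M}
\newcommand{\sS}{\mathsf S}
\newcommand{\sI}{\mathsf I}

\title{Broadcast Channels with Heterogeneous Arrival and Decoding Deadlines: Exact Third-Order Asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A transmitter sends $K$ messages to $K$ receivers over Gaussian channels under a per-codeword power constraint. Message $k$ has its own arrival time, deadline and error probability $\epsilon_k$. Its receiver listens only between these two times, so the channel need not be degraded. Nikbakht, Egan, Gorce and Poor gave a second-order achievability bound for $K=2$. We determine the largest weighted sum of the logarithms of the message sizes, up to a bounded number of nats. We assume that the transmission phases grow in proportion to the blocklength $n$, that $\sum_k\epsilon_k<1$, that all weights and first-order rates are positive, and that receivers of equal weight have different noise levels wherever both listen. The third-order term is $\frac12\log n$ per message. For small error probabilities, the second-order term is a sum of normal approximations. For error probabilities below $1/2$, we find exactly when a randomized power allocation beats this sum. A causal encoder attains the expansion, and the converse holds even if all messages are known in advance.
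\end{abstract}

\begin{IEEEkeywords}
Low-latency communications, parallel Gaussian broadcast channels, heterogeneous deadlines, third-order asymptotics, entropy power inequality.
\end{IEEEkeywords}

\section{Introduction}

In a low-latency downlink, a new packet often reaches the transmitter while an earlier one is still being sent. The two packets then compete for power and for the channel uses in which their windows overlap. Since packets are short, the terms of order $\sqrt n$ and $\log n$ in the message sizes matter.

Nikbakht, Egan, Gorce and Poor \cite{NEGP} formulated this problem for two receivers and derived an achievability bound from Marton's coding strategy. Their work leaves two questions:
\begin{enumerate}
\item[(i)] how large can the messages be, over all codes; and
\item[(ii)] how much is lost by not knowing a message before it arrives?
\end{enumerate}
Under the assumptions listed in Section~\ref{sec:contrib}, we answer both up to an additive constant, for any number of messages.

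\subsection{Related Work}

\subsubsection{Finite Blocklength Regime}
For a point-to-point Gaussian channel, the largest code with error probability $\epsilon$ satisfies
\begin{equation}\label{eq:p2p}
\log M=nC-\sqrt{nV}\,\mathbb Q^{-1}(\epsilon)+\tfrac12\log n+O(1),
\end{equation}
where $C$ is the capacity and $V$ the dispersion \cite{PPV,TT}. The same expansion holds for parallel Gaussian channels \cite{TT,FTpar}.

\subsubsection{Heterogeneous Arrivals and Deadlines}
Gaussian broadcast channels (BCs) with a common arrival time and different deadlines were studied in \cite{Lin,Mross}. Different arrival times were added in \cite{NEGP}. To first order, the resulting channel is a parallel Gaussian BC, whose capacity region and optimal power allocation are known \cite{ElGamal,Tse}.

\subsubsection{Broadcast Channels in the Finite Blocklength Regime}
Achievability bounds for the scalar Gaussian BC appear in \cite{TSSD,UG}, and converses with an $O(\sqrt n)$ remainder in \cite{FTbc,LvHV}. The closest result is due to Tan \cite{Tan}, who found the exact second-order region of the two-receiver scalar Gaussian BC under a joint error criterion. That channel is degraded, and the result has an $o(\sqrt n)$ remainder.

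Our converse shares its outline with \cite{Tan}. Conditional output laws are compared with recentred Gaussian laws, codeword-dependent terms cancel in a weighted sum, and the remaining fluctuations are shown to be small. We also use channel enhancement \cite{WSS} and the martingale formula for the logarithmic Sobolev deficit \cite{ELS}. Our auxiliary output measure comes from the functional dual of the entropy power inequality, and related smoothing is used in \cite{LvHV}.

\subsection{Main Contributions}\label{sec:contrib}
We assume phase lengths proportional to $n$, error probabilities with sum below one, and positive weights and first-order rates. We also assume that receivers of equal weight have different noise levels in each phase that they share.
\begin{itemize}
\item We prove matching achievability and converse bounds with an $O(1)$ remainder, for $K$ messages with arbitrary windows and individual error probabilities (Theorem~\ref{th:main}). No degradedness is assumed. Advance knowledge of the messages is worth only $O(1)$ nats.
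\item The second-order term is given by a convex hull. For error probabilities below $1/2$, we give a necessary and sufficient condition for it to be a sum of normal approximations (Proposition~\ref{prop:gamma}).
\item For independent noises, we obtain the same precision under a joint error criterion (Corollary~\ref{cor:joint}). In that case, and at positive rates, this sharpens \cite{Tan} and extends it to non-degraded channels with $K$ receivers.
\end{itemize}
The bounded remainder rests on two estimates. Lemma~\ref{lem:stab} bounds the gradient of the non-Gaussian part of an information density by an entropy deficit. Lemma~\ref{lem:pert} shows that the rate lost through this deficit pays for the non-Gaussian part, up to a probability of order $n^{-1/2}$.

\subsection{Organization}
Section~\ref{sec:setup} gives the model and Section~\ref{sec:coding} the coding scheme. The results are stated in Section~\ref{sec:main} and compared with earlier work in Section~\ref{sec:disc}. Section~\ref{sec:concl} lists the cases left open. The appendices contain the proofs.

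\subsection{Notation}
Logarithms are natural. Vectors are boldface and matrices are sans serif. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\mathbb Q=1-\Phi$. We apply $\Phi$ to vectors entrywise, and $\vect 1$ is the all-ones vector. The letter $c$ denotes positive constants that may change from line to line. They depend on the fixed parameters, but not on $n$ or on the code. Throughout, $n$ is sufficiently large.

\section{Problem Setup}\label{sec:setup}

The messages $m_1,\dots,m_K$ are independent, and $m_k$ is uniform on $\{1,\dots,M_k\}$. We cut the $n$ channel uses at every arrival, deadline and change of noise level. This gives phases $j=1,\dots,J$ of lengths $n_j=\alpha_jn+O(1)$, with fixed $\alpha_j>0$. The \emph{window} $\mathcal J_k$ is the set of phases between the arrival and the deadline of $m_k$. Every phase lies in some window.

Receiver $k$ estimates $m_k$ from
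\begin{equation}
\Y_{k,j}=\X_j+\Z_{k,j},\qquad \Z_{k,j}\sim\mathcal N(\vect 0,N_{k,j}\sI),\qquad j\in\mathcal J_k,
\end{equation}
where $N_{k,j}>0$ and the noise is independent across phases. We put $N_{k,j}=\infty$ for $j\notin\mathcal J_k$. The input is a function of $\vect m=(m_1,\dots,m_K)$, and every codeword satisfies
\begin{equation}\label{eq:power}
\sum_j\|\X_j\|^2\le n\P .
\end{equation}

\begin{definition}
An $\eps$-code is an encoder satisfying \eqref{eq:power}, together with decoders such that $\Pr[\hat m_k\ne m_k]\le\epsilon_k$ for all $k$. It is \emph{causal} if each $\X_j$ depends only on messages that have already arrived. It is \emph{windowed} if each $\X_j$ depends only on the messages $m_k$ with $j\in\mathcal J_k$.
\end{definition}

The model of \cite{NEGP} is the case $K=2$, $\mathcal J_1=\{1,2\}$, $\mathcal J_2=\{2,3\}$, with windowed codes.

Fix positive weights, and number the receivers so that $\mu_1\le\dots\le\mu_K$. This order is unrelated to the order of arrival. We assume:
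\begin{itemize}
\item[(A1)] If $k\ne l$ and $\mu_k=\mu_l$, then $N_{k,j}\ne N_{l,j}$ for all $j\in\mathcal J_k\cap\mathcal J_l$.
\end{itemize}
We recall the power allocation of \cite{Tse}. Let
\begin{equation}\label{eq:wf}
\lambda_j(z)=\max_k\frac{\mu_k}{N_{k,j}+z},\qquad P_j=\max_k\Big(\frac{\mu_k}{\lambda}-N_{k,j}\Big)^+,
\end{equation}
where $\lambda$ is chosen so that $\sum_j\alpha_jP_j=\P$. Then $\lambda_j(P_j)\le\lambda$, with equality if $P_j>0$.

Any two of the curves in \eqref{eq:wf} cross at most once, and the one with the larger weight is higher after the crossing. Hence there are points $0=S_{0,j}\le\dots\le S_{K,j}=P_j$ such that receiver $k$ attains $\lambda_j(z)$ for $S_{k-1,j}<z<S_{k,j}$. The \emph{layer} $(k,j)$ has power $p_{k,j}=S_{k,j}-S_{k-1,j}$, and it is \emph{active} if $p_{k,j}>0$. Our second assumption is:
\begin{itemize}
\item[(A2)] Every receiver has an active layer.
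\end{itemize}
For active layers, put $A_{k,j}=N_{k,j}+S_{k-1,j}$ and $B_{k,j}=N_{k,j}+S_{k,j}$. Summing over the active layers of receiver $k$, define
\begin{equation}\label{eq:CV}
C_k=\sum_j\frac{\alpha_j}{2}\log\frac{B_{k,j}}{A_{k,j}},\qquad
V_k=\sum_j\alpha_jN_{k,j}\left(\frac{p_{k,j}}{B_{k,j}^2}+\frac{p_{k,j}^2(2S_{k-1,j}+N_{k,j})}{2A_{k,j}^2B_{k,j}^2}\right).
\end{equation}
The point $(C_1,\dots,C_K)$ is the unique maximizer of $\sum_k\mu_kR_k$ over the capacity region \cite{Tse}.

If the finite noise variances within each phase are distinct, then (A1) and (A2) cover every boundary point with all rates positive. Indeed, a supporting weight vector at such a point has no zero entry, since the power of a receiver with zero weight could be reassigned with a strict gain.

\section{Random Coding Scheme}\label{sec:coding}

We use orthogonal spherical superposition, as in \cite{ST,TSSD}. A receiver may see only part of another message's window, and may then be unable to decode that message. We therefore hash each message separately in each phase. The hash rate is low enough for the stronger receivers to remove the layer within that phase. It is also high enough that collisions do not harm the intended receiver.

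If $(k,j)$ and $(l,j)$ are active and $k<l$, then $\mu_k<\mu_l$ by (A1), and so $N_{k,j}<N_{l,j}$. The function
\[
c_{l,j}(N)=\tfrac12\log\frac{N+S_{l,j}}{N+S_{l-1,j}}
\]
is strictly decreasing. Write $c_{l,j}=c_{l,j}(N_{l,j})$, and fix $\delta>0$ such that $c_{l,j}(N_{k,j})\ge c_{l,j}+4\delta$ for all such pairs.

\subsection{Encoding}
\subsubsection{Hashing}
For each active layer, let $L_{k,j}=\lceil e^{n_j(c_{k,j}+2\delta)}\rceil$. Each value of $m_k$ receives an independent uniform index $\ell_{k,j}(m_k)\in\{1,\dots,L_{k,j}\}$.

\subsubsection{Codebook Generation}
In each phase, go through the active layers in decreasing order of $k$. For every choice of indices in the layers above $k$, draw $L_{k,j}$ independent uniform unit vectors from the orthogonal complement of the vectors selected by those indices.

\subsubsection{Transmission}
The messages select orthonormal vectors $\vect e_{k,j}$, and the transmitter sends
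\[
\X_j=\sum_k\sqrt{n_jp'_{k,j}}\,\vect e_{k,j}.
\]
The power vector $\vect p'$ is a vanishing perturbation of $\vect p$ on the active layers. It is one of finitely many \emph{modes}, selected by a fixed function of one message. The modes are specified in Appendix~\ref{app:main}.

\subsection{Decoding}
Receiver $k$ uses the phases $j$ in which $(k,j)$ is active. In each of them, it visits the active layers $l\ge k$ in decreasing order. At layer $l$, let $\vect y$ be the projection of $\Y_{k,j}$ on the orthogonal complement of the vectors already found. A candidate vector $\vect e$ has the score
\begin{equation}\label{eq:metric}
\jmath(\vect e,\vect y)=\frac{n_j}2\log\frac BA+\frac{\|\vect y\|^2}{2B}-\frac{\|\vect y-\sqrt{n_jp}\,\vect e\|^2}{2A},
\end{equation}
where $p=p_{l,j}$, $A=N_{k,j}+S_{l-1,j}$ and $B=A+p$.

For $l>k$, the receiver selects the index with the highest score. It then outputs the value of $m_k$ whose vectors have the highest total score over the phases. Since \eqref{eq:metric} uses only the nominal powers, no receiver needs to know the mode.

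\section{Main Results}\label{sec:main}

Let $v_k=\mu_k\sqrt{V_k}$. For $L\in\mathbb R$, define
\begin{align}
\mathcal E(L)&=\Big\{\Phi(\vect u):\ \vect u\in\mathbb R^K,\ \sum_kv_ku_k\ge L\Big\}\cup\Big\{\vect x\in[0,1]^K:\ \max_kx_k=1\Big\},\\
\Gamma(\eps)&=\sup\{L:\ \eps\in\operatorname{conv}\mathcal E(L)\}.
\end{align}
Taking $\Phi(\vect u)=\eps$ shows that
\[
\Gamma(\eps)\ge\Gamma_0(\eps):=-\sum_k\mu_k\sqrt{V_k}\,\mathbb Q^{-1}(\epsilon_k).
\]

\begin{theorem}\label{th:main}
Assume (A1) and (A2), and let $\eps\in(0,1)^K$ satisfy $\sum_k\epsilon_k<1$.
\begin{enumerate}
\item[(i)] Every $\eps$-code, causal or not, satisfies
\begin{equation}\label{eq:conv}
\sum_k\mu_k\log M_k\le n\sum_k\mu_kC_k+\sqrt n\,\Gamma(\eps)+\frac{\log n}2\sum_k\mu_k+c .
\end{equation}
\item[(ii)] For each fixed $\vect r\in\mathbb R^K$ with $\sum_k\mu_kr_k=\Gamma(\eps)$, there are causal $\eps$-codes with
\begin{equation}\label{eq:ach}
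\log M_k\ge nC_k+\sqrt n\,r_k+\tfrac12\log n-c,\qquad k=1,\dots,K.
\end{equation}
\item[(iii)] The codes in (ii) can be taken windowed if $\Gamma(\eps)=\Gamma_0(\eps)$. They can also be taken windowed if $K=2$ and $P_j>0$ for some $j\in\mathcal J_1\cap\mathcal J_2$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

\begin{proposition}\label{prop:gamma}
Under the assumptions of Theorem~\ref{th:main}, the following hold.
\begin{enumerate}
\item[(a)] The supremum $\Gamma(\eps)$ is finite and attained, and $\Gamma(\eps+t\vect 1)\le\Gamma(\eps)+ct$ for all small $t\ge0$.
\item[(b)] Suppose that all $\epsilon_k<1/2$, and let $w_k=v_k/\varphi(\mathbb Q^{-1}(\epsilon_k))$. Then $\Gamma(\eps)=\Gamma_0(\eps)$ if and only if
\begin{equation}\label{eq:crit}
\sum_kw_k\epsilon_k\le\min_kw_k .
\end{equation}
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
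See Appendix~\ref{app:prop}.
\end{IEEEproof}

As $\epsilon_k\to0$, we have $w_k\epsilon_k\to0$ and $w_k\to\infty$. So \eqref{eq:crit} holds whenever all error probabilities are small enough. Windowed, causal and unrestricted codes then share the expansion
\begin{equation}\label{eq:small}
\max\sum_k\mu_k\log M_k=\sum_k\mu_k\Big(nC_k-\sqrt{nV_k}\,\mathbb Q^{-1}(\epsilon_k)+\tfrac12\log n\Big)+O(1).
\end{equation}

\section{Discussion on the Main Results and Related Works}\label{sec:disc}

\subsection{Point-to-Point Settings}
For $K=1$, the allocation \eqref{eq:wf} is water-filling and $\Gamma=\Gamma_0$. A phase with signal-to-noise ratio $x$ contributes $\alpha_j\frac{x(2+x)}{2(1+x)^2}$ to $V_1$. Theorem~\ref{th:main} thus recovers \eqref{eq:p2p} for one or several parallel channels.

\subsection{Two Overlapping Windows: Comparison with Marton Coding}
Consider the model of \cite{NEGP} with different noise variances in the overlap, at any boundary point with both rates positive. Theorem~\ref{th:main} is tight there for all small error probabilities. If the overlap receives power, it is tight whenever $\epsilon_1+\epsilon_2<1$.

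Theorem~1 of \cite{NEGP} uses codewords with correlation $\rho$ on an overlap of length $n_2$. Its bin sizes must satisfy $\log(L_1L_2)\ge-n_2\log(1-\rho^2)+O(1)$, which is twice the penalty in Marton's region. Halving $\log L_1$ and $\log L_2$ therefore still gives first-order rates in the capacity region. So, for fixed $\rho\in(0,1)$, that bound lies below \eqref{eq:conv} by at least
\[
\frac{n_2}{2}\min(\mu_1,\mu_2)\log\frac1{1-\rho^2}-o(n).
\]
For $\rho=0$, each receiver treats the other codeword as noise. This also costs a term linear in $n$ if both codewords have fixed positive powers in the overlap.

\subsection{Joint Error Probability}
\begin{corollary}\label{cor:joint}
Assume (A1) and (A2), and let the noises of different receivers be independent. Replace the individual error constraints by $\Pr[\hat{\vect m}\ne\vect m]\le\epsilon$, where $\epsilon\in(0,1)$. Then parts (i) and (ii) of Theorem~\ref{th:main} hold, with windowed codes in (ii), when $\Gamma(\eps)$ is replaced by
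\[
\Gamma_{\rm joint}(\epsilon)=\max\Big\{\sum_kv_ku_k:\ \prod_k\mathbb Q(u_k)\ge1-\epsilon\Big\}.
\]
\end{corollary}
\begin{IEEEproof}
Given $\vect m$, the receivers err independently. The bounds \eqref{eq:permsg} in Appendix~\ref{app:main} hold for every code, and they give $L\le\Gamma_{\rm joint}(\epsilon+c/\sqrt n)$ for the quantity $L$ defined there. Since $-\log\mathbb Q$ is convex, $\Gamma_{\rm joint}$ is a finite concave function of $-\log(1-\epsilon)$. It is therefore locally Lipschitz, which proves (i).

For (ii), use the construction of Appendix~\ref{app:main} with the single mode given by a maximizer $\vect u$. The events $\{\jmath_k\le\tau_k\}$ in \eqref{eq:split} are then independent, and \eqref{eq:mode} with a large $c_1$ gives the claim.
\end{IEEEproof}

For $K=2$ and $J=1$, the coefficient $\Gamma_{\rm joint}$ is the one in \cite[Theorem~1(i) and Proposition~2]{Tan} for independent noises. The corollary adds the third-order term and the bounded remainder. Correlated noises under the joint criterion, and the endpoints of the boundary, are treated in \cite{Tan} but not here.

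\subsection{Randomized Power Allocation}
For a common error probability $\epsilon$, condition \eqref{eq:crit} reads $\epsilon\le\min_kv_k/\sum_kv_k$. For example, let $K=2$ and $\min(v_1,v_2)/(v_1+v_2)<\epsilon<1/2$. Then the optimum exceeds the right side of \eqref{eq:small} by a term of order $\sqrt n$. Such a gain is obtained by giving up one receiver on a small fraction of the messages and passing some of its power to the other.

Some restriction on $\sum_k\epsilon_k$ is necessary. If the sum exceeds one, the scheme can give up one receiver in every mode, and it then achieves \eqref{eq:ach} for every $\vect r$.

\section{Conclusions}\label{sec:concl}
Under (A1), (A2) and $\sum_k\epsilon_k<1$, we have determined the optimal weighted message size up to a constant. The constant is not evaluated, so the result is an asymptotic expansion and not a numerical bound at a given blocklength.

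We have not treated points with a zero rate, nor receivers with equal weights and equal noise levels in a shared phase. The latter case includes the equal-noise sum-rate example of \cite{NEGP}. For windowed codes outside the cases of Theorem~\ref{th:main}(iii), we have not shown that the converse is tight.

\appendices

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

\subsection{Achievability}

\subsubsection{The score of the transmitted vector}
Let $\vect d=\vect p'-\vect p$, and let $S'_{l,j}$ be the partial sums of $\vect p'$. We compute every score with the correct higher layers removed. The decoder uses the same scores up to its first mistake.

Consider receiver $k$ at layer $(l,j)$. Then $\vect y=\sqrt{n_jp'_{l,j}}\,\vect e_{l,j}+\vect x+\vect z$, where $\vect x\perp\vect e_{l,j}$ and $\|\vect x\|^2=n_jS'_{l-1,j}$. The noise $\vect z$ is white on a subspace of dimension at least $n_j-K$. Expanding \eqref{eq:metric} gives
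\begin{align}
\jmath(\vect e_{l,j},\vect y)={}&n_j\Big[c_{l,j}(N_{k,j})+\frac{S'_{l,j}-S_{l,j}}{2B}-\frac{S'_{l-1,j}-S_{l-1,j}}{2A}\Big]+O(1+n\|\vect d\|^2)\notag\\
&+\langle\vect\beta,\vect z\rangle-\frac{p}{2AB}\big(\|\vect z\|^2-\E\|\vect z\|^2\big),\label{eq:score}
\end{align}
where $\|\vect\beta\|^2=n_j[p/B^2+S_{l-1,j}p^2/(AB)^2+O(\|\vect d\|)]$.

Let $\jmath_k$ be the total score of the true message at receiver $k$. Given the codebook and the messages, its law depends only on the mode. By \eqref{eq:score}, its mean and variance are
\begin{equation}\label{eq:mv}
nC_k+n(\mathsf T\vect d)_k+O(1+n\|\vect d\|^2)\qquad\text{and}\qquad nV_k+O(1+n\|\vect d\|).
\end{equation}
Here, summing over the active layers of $k$,
\[
(\mathsf T\vect d)_k=\sum_j\alpha_j\Big(\frac{\sum_{l\le k}d_{l,j}}{2B_{k,j}}-\frac{\sum_{l<k}d_{l,j}}{2A_{k,j}}\Big).
\]
Rotate each phase so that $\vect\beta$ has equal entries. Then $\jmath_k$ is a sum of independent terms with bounded third central moments. By the Berry--Esseen theorem, its distribution function is within $c/\sqrt n$ of the normal one with the same mean and variance.

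\subsubsection{Competing vectors}
The next estimate is of the kind used in \cite{TT}.

\begin{lemma}\label{lem:tail}
Let $\vect y$ lie in a subspace of $\mathbb R^{n_j}$ of codimension at most $K$, with $\|\vect y\|^2\ge n_jB/2$. Let $\bar\jmath$ be the score of a uniform unit vector of that subspace. Then the measure $e^t\,\Pr[\bar\jmath\in dt]$ has mass at most $c$ and density at most $c/\sqrt n$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:tail}.
\end{IEEEproof}

Both properties are preserved, with a larger $c$, when finitely many such measures are convolved. Hence a sum of at most $J$ independent competing scores is at least $t$ with probability at most $ce^{-t}/\sqrt n$.

By \eqref{eq:score} and Chebyshev's inequality, the following hold at receiver $k$ with probability at least $1-c/n$:
\begin{itemize}
\item every projection satisfies $\|\vect y\|^2\ge n_jB/2$;
\item the true score of each layer $(l,j)$ with $l>k$ is at least $n_j(c_{l,j}+3\delta)$;
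\item the true score $\jmath_{k,j}$ of each layer $(k,j)$ is at most $n_j(c_{k,j}+\delta)$.
\end{itemize}
Condition on the messages, their indices, the transmitted vectors and the noise, and suppose that these events hold. A wrong index wins in a layer $l>k$ with probability at most $cL_{l,j}e^{-n_j(c_{l,j}+3\delta)}\le ce^{-n_j\delta}$.

Now take a wrong value of $m_k$. Its index equals the true index in phase $j$ with probability $1/L_{k,j}\le e^{-\jmath_{k,j}-n_j\delta}$. In the other phases its vectors are independent and uniform. Sum over the set of phases with a collision. The empty set contributes at most $ce^{-\jmath_k}/\sqrt n$ to the probability that the wrong total score reaches $\jmath_k$. Each other set contributes at most $ce^{-\jmath_k-\delta\min_jn_j}$.

Put $\tau_k=\log M_k-\frac12\log n$. Averaged over codebooks,
\[
\Pr[\hat m_k\ne m_k,\ \jmath_k>\tau_k]\le\frac cn+c\,\E\big[e^{\tau_k-\jmath_k}\mathbf 1\{\jmath_k>\tau_k\}\big]\le\frac c{\sqrt n}.
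\]
The last step holds because, by Berry--Esseen, $\jmath_k$ falls in any unit interval with probability at most $c/\sqrt n$. Some codebook therefore satisfies
\begin{equation}\label{eq:split}
\sum_k\Pr[\hat m_k\ne m_k,\ \jmath_k>\tau_k]\le c/\sqrt n .
\end{equation}
Fix this codebook. The probabilities $\Pr[\jmath_k\le\tau_k]$ do not depend on the choice.

\subsubsection{Choice of the modes}
Choose one active layer for each receiver. Restricted to these $K$ layers, $\mathsf T$ is triangular with positive diagonal. Let $\mathsf T^{-1}$ be the inverse of this restriction. Since $\mu_k/B_{k,j}=\lambda_j(S_{k,j})$ and $\mu_k/A_{k,j}=\lambda_j(S_{k-1,j})$, the sum over the layers of a phase telescopes:
\begin{equation}\label{eq:tele}
\sum_k\mu_k(\mathsf T\vect d)_k=\frac\lambda2\sum_{k,j}\alpha_jd_{k,j}.
\end{equation}

By Proposition~\ref{prop:gamma}(a), $\eps\in\operatorname{conv}\mathcal E(\Gamma(\eps))$. After lowering the points of a convex combination, we get $\eps\ge\sum_i\omega_i\vect x^{(i)}$ entrywise, with finitely many positive weights $\omega_i$ of sum one. Each point is of one of two kinds, and we assign to it a vector $\vect t$ with $\sum_k\mu_kt_k=0$:
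\begin{itemize}
\item If $\vect x^{(i)}=\Phi(\vect u)$ with $\sum_kv_ku_k=\Gamma(\eps)$, let $t_k=r_k-\sqrt{V_k}\,u_k$.
\item If $\vect x^{(i)}$ is the $l$th unit vector, let $t_k=\log n$ for $k\ne l$. This determines $t_l$.
\end{itemize}
The first kind occurs, because $\sum_k\epsilon_k<1$. Mode $i$ uses
\[
\vect p'=\vect p+\mathsf T^{-1}\vect t/\sqrt n-(c_0/n)\vect 1
\]
on the active layers. By \eqref{eq:tele}, the constraint \eqref{eq:power} holds if the constant $c_0$ is large.

Let $M_k=\lfloor\exp(nC_k+\sqrt n\,r_k+\frac12\log n-c_1)\rfloor$. In a mode of the first kind, \eqref{eq:mv} gives
\begin{equation}\label{eq:mode}
\Pr[\jmath_k\le\tau_k]\le\Phi\big(u_k-c_1/\sqrt{nV_k}\big)+c/\sqrt n .
\end{equation}
In a mode of the second kind, this probability is at most $c/\sqrt n$ for all $k\ne l$. The constants $c$ here and in \eqref{eq:split} do not depend on $c_1$.

Select the mode by partitioning the values of the first message to arrive, in proportions exponentially close to $\omega_i$. For large $c_1$, the decrease in \eqref{eq:mode} outweighs all the $c/\sqrt n$ terms. We obtain a causal $\eps$-code, which proves (ii).

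If $\Gamma(\eps)=\Gamma_0(\eps)$, a single mode suffices and the code is windowed. Finally, let $K=2$, and let receiver $k$ have an active layer in a shared phase. Use that layer in $\mathsf T^{-1}$. Both chosen layers then lie in the window of the other message, and we let that message select the mode. This proves (iii).

\subsection{Converse}
Fix any code. The symbol $\eta$ denotes nonnegative functions of $\vect m$ with $\E\eta\le c$, which may change from line to line.

\subsubsection{Two enhanced channels}
We reduce the noise so that the channel becomes degraded. To deal with equal weights, we do this twice, breaking the ties in opposite ways. If all weights are distinct, one may take $\gamma=0$ below, and the two constructions coincide.

Add a fictitious receiver $K+1$ with weight $2\mu_K$, no message, no active layer and infinite noise. A \emph{class} is the set of all receivers with a given weight. Let $o(k,j)$ be the least noisy member of the class of $k$ in phase $j$, or its first member if none listens. By (A1), no other member of the class is active in that phase.

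Let $\pi_+$ be the identity, and let $\pi_-$ reverse the order within each class. For $s\in\{+,-\}$, write $m_k^s,M_k^s,N_{k,j}^s,p_{k,j}^s,C_k^s,V_k^s$ for the quantities of receiver $\pi_s(k)$. Put $S^s_{k,j}=\sum_{l\le k}p^s_{l,j}$. Each active layer occupies the same interval of powers in both orders. For a small fixed $\gamma>0$, let
\[
\mu_k^s=\mu_k\big(1+s\gamma\pi_s(k)\big),\qquad
A^s_{k,j}=\frac{\mu_k^s}{(1+s\gamma\,o(k,j))\,\lambda_j(S^s_{k-1,j})},\qquad
B^s_{k,j}=\frac{\mu_k^s}{(1+s\gamma\,o(k,j))\,\lambda_j(S^s_{k,j})}.
\]
The weights $\mu_k^s$ increase strictly with $k$. The two weights given to any one receiver average to its original weight.

On active layers, $A^s_{k,j}$ and $B^s_{k,j}$ have the values of Section~\ref{sec:setup}. On the other layers they are equal to each other. So we may define
\[
\tilde N^s_{k,j}=A^s_{k,j}-S^s_{k-1,j}=B^s_{k,j}-S^s_{k,j}.
\]
For small $\gamma$, we have $A^s_{1,j}>0$ and $A^s_{k+1,j}>B^s_{k,j}$. Hence $0<\tilde N^s_{1,j}<\dots<\tilde N^s_{K+1,j}$.

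We also have $\tilde N^s_{k,j}\le N^s_{k,j}$ for small $\gamma$. At $\gamma=0$ this follows from \eqref{eq:wf}, and $\tilde N^s_{k,j}$ is then constant on each class. The value for the member $o(k,j)$ does not depend on $\gamma$. For the other members the inequality is strict at $\gamma=0$, by (A1), so it persists.

Let $\sA_k^s,\sB_k^s,\sS_k^s,\tilde{\mathsf N}_k^s$ be the $n\times n$ diagonal matrices with these entries on phase $j$. Receiver $\pi_s(k)$ can simulate its output from
\[
\Y_k^s=\X+\Z_k^s,\qquad\Z_k^s\sim\mathcal N(\vect 0,\tilde{\mathsf N}_k^s).
\]
We regard its decoder as a randomized function of $\Y_k^s$. The definitions also give
\begin{align}
&\sA^s_{k+1}=(\mu^s_{k+1}/\mu^s_k)\,\sB^s_k&&\text{if }\mu_k=\mu_{k+1},\label{eq:tied}\\
&\sS_k^+=\sS_k^-,\qquad\sum_s\mu_k^s(\sB_k^s)^{-1}=\sum_s\mu_{k+1}^s(\sA^s_{k+1})^{-1}&&\text{if }\mu_k<\mu_{k+1}.\label{eq:untied}
\end{align}

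\subsubsection{A stable entropy inequality}
All matrices in this step are diagonal. Fix $\sS\succeq0$, and let $\X$ take finitely many values, with $\|\X\|^2\le n\P$. For $\sM\succ\sS$, let $\Z_\sM\sim\mathcal N(\vect 0,\sM-\sS)$ be independent of $\X$, and let $f_\sM$ be the density of $\Y_\sM=\X+\Z_\sM$. For a positive function $f$, define
\[
H(\vect x;f,\sM)=-\E\log f(\vect x+\Z_\sM)-\tfrac12\log\det(2\pi e\sM).
\]

\begin{lemma}\label{lem:stab}
Let $s$ range over one or two values, and let $\mu^s,\nu^s>0$ and $\sB^s\succ\sS$. Suppose that, for some $\kappa>1$, $\theta\ge1$ and $\sM_0$,
\begin{equation}\label{eq:hyp}
\sum_s\mu^s(\sB^s)^{-1}=\sum_s\nu^s(\sA^s)^{-1},\qquad
\kappa\sB^s\preceq\sM_0\preceq\sA^s\preceq\theta\sM_0,\qquad
\kappa\theta\sum_s\mu^s\le\sum_s\nu^s .
\end{equation}
Let $w(r)=2(r-1)/(\kappa-1)^2$. Then there are smooth functions $g^s>0$ with $\int g^s\le1$, and vectors $\vect b^s=\vect b^s(\X)$ with $\|\vect b^s\|\le c\sqrt n$, with the following properties. First,
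\begin{equation}\label{eq:gmean}
H(\vect x;g^s,\sB^s)=\int_1^\kappa w(r)\,r\,H(\vect x;f_{r\sB^s},r\sB^s)\,dr .
\end{equation}
Second, the quantities
\begin{align*}
\Delta&=\sum_s\big[\nu^sH(\X;f_{\sA^s},\sA^s)-\mu^sH(\X;g^s,\sB^s)\big],\\
\vect\xi^s&=\sB^s\nabla\log g^s(\Y_{\sB^s})+\vect b^s+\Z_{\sB^s},\\
\vect\zeta^s&=\sA^s\nabla\log f_{\sA^s}(\Y_{\sA^s})+\vect b^s+\Z_{\sA^s}
\end{align*}
satisfy
\begin{equation}\label{eq:stab}
\sum_s\E\big[\|\vect\xi^s\|^2+\|\vect\zeta^s\|^2\big]\le c\,\E\Delta .
\end{equation}
The constants depend only on $\P$, $\kappa$, the weights, and the extreme diagonal entries of $\sA^s$ and $\sB^s$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:stab}.
\end{IEEEproof}

At \emph{level} $k\in\{1,\dots,K\}$, we apply the lemma with $\sS_k^s,\sB_k^s,\sA_{k+1}^s$ and the weights $\mu^s=\mu_k^s$, $\nu^s=\mu_{k+1}^s$.
\begin{itemize}
\item If $\mu_k=\mu_{k+1}$, we apply it to each $s$ separately and add the two deficits $\Delta$. By \eqref{eq:tied}, condition \eqref{eq:hyp} holds with $\kappa=\mu^s_{k+1}/\mu^s_k$, $\theta=1$ and $\sM_0=\sA^s_{k+1}$.
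\item If $\mu_k<\mu_{k+1}$, we apply it to both values of $s$ together. By \eqref{eq:untied}, condition \eqref{eq:hyp} holds for small $\gamma$, with $\kappa=\theta=(\mu_{k+1}/\mu_k)^{1/3}$ and with $\sM_0$ the entrywise minimum of $\sA_{k+1}^+$ and $\sA_{k+1}^-$.
\end{itemize}

\subsubsection{Sorting the codewords by their deficit}
The bound \eqref{eq:stab} is an average, which a few codewords could dominate. We therefore condition on the size of the deficit.

Define labels $\Lambda_K,\dots,\Lambda_1$, all functions of $\vect m$, in this order. Let $\tilde U_k^s=(m^s_{>k},\Lambda_{>k})$, and let $\tilde\Delta_k$ be the deficit at level $k$ for the conditional laws of $\X$ given $\tilde U_k^s$. Put
\[
\Lambda_k=\lfloor\max(\tilde\Delta_k,0)\rfloor,\qquad U_k^s=(\tilde U_k^s,\Lambda_k).
\]
If $\mu_k<\mu_{k+1}$, the conditioning is the same for both values of $s$, as the joint application requires.

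Now apply the lemma to the conditional laws given $U_k^s$. This defines $\Delta_k,g_k^s,\vect b_k^s,\vect\xi_k^s$ and $\vect\zeta_k^s$. Let $f_k^s$ be the density of $\Y^s_{k+1}$ given $U_k^s$, and let
\[
D_k=\sum_s\E\big[\|\vect\xi_k^s\|^2+\|\vect\zeta_k^s\|^2\,\big|\,\vect m\big].
\]
Each $U_k^s$ determines $\Lambda_k$, so \eqref{eq:stab} yields
\begin{equation}\label{eq:DL}
0\le\E[D_k\,|\,\Lambda_k]\le c\,\E[\Delta_k\,|\,\Lambda_k].
\end{equation}

We next compare $\Delta_k$ with $\tilde\Delta_k$. Let $f$ be the true density of an output given $U_k^s$, and let $f'$ be any positive density determined by $U_k^s$. Jensen's inequality gives $\E\exp(H(\X;f,\sM)-H(\X;f',\sM))\le1$. Hence
\begin{equation}\label{eq:compete}
H(\X;f,\sM)\le H(\X;f',\sM)+\eta .
\end{equation}
Take $f'$ to be the density given $\tilde U_k^s$. Then also $f'\ge qf$, where $q$ is the probability of the realized label given $\tilde U_k^s$. Since $\E[q^{-1}(1+\Lambda_k)^{-2}]\le\sum_{l\ge0}(1+l)^{-2}<2$, we have $-\log q\le2\log(1+\Lambda_k)+\eta$.

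By \eqref{eq:gmean}, the deficit is a fixed linear combination of terms $H$ for true output densities. Therefore
\begin{equation}\label{eq:close}
|\Delta_k-\tilde\Delta_k|\le c\log(1+\Lambda_k)+\eta .
\end{equation}
Since $\tilde\Delta_k\le1+\Lambda_k$, this gives $\E[\Delta_k/(1+\Lambda_k)]\le c$. The negative part of $\tilde\Delta_k$ vanishes unless $\Lambda_k=0$. On that event $\tilde\Delta_k<1$, and $\E[\Delta_k\mathbf 1\{\Lambda_k=0\}]\ge0$ by \eqref{eq:DL}. So, by \eqref{eq:close}, this negative part has mean at most $c$. From \eqref{eq:DL} and \eqref{eq:close} we conclude that
\begin{equation}\label{eq:key}
\E\frac{D_k}{1+\Lambda_k}\le c,\qquad\Delta_k\ge\frac{\Lambda_k}2-\eta .
\end{equation}

\subsubsection{Information densities}
Let $U_0^s=\vect m$, let $f_0^s$ be the density of $\Y_1^s$ given $\vect m$, and put $\vect b_0^s=\vect\zeta_0^s=\vect 0$ and $D_0=0$. For $1\le k\le K$, define
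\[
\imath_k^s=\log\frac{f^s_{k-1}(\Y_k^s)}{g_k^s(\Y_k^s)},\qquad
\tau_k^s=\log M_k^s-\tfrac12\log n-\sum_{l=1}^K\log\big(2(1+\Lambda_l)^2\big).
\]
Let $\bar g$ be the sum of $g_k^s$ over the possible values of $(\Lambda_k,\dots,\Lambda_K)$, with weights $\prod_{l\ge k}[2(1+\Lambda_l)^2]^{-1}$. It depends only on $m^s_{>k}$, and $\int\bar g\le1$.

If $\imath_k^s\le\tau_k^s$, then $f^s_{k-1}(\Y_k^s)\le M_k^s\,\bar g(\Y_k^s)/\sqrt n$. Moreover, $f^s_{k-1}$ is the density of $\Y_k^s$ given $U^s_{k-1}$, which determines $m^s_k$ and $m^s_{>k}$. The change of measure of Verd\'u and Han \cite{VH} therefore gives
\begin{equation}\label{eq:VH}
\Pr[\hat m_k^s=m_k^s,\ \imath_k^s\le\tau_k^s]\le\frac{M_k^s}{\sqrt n}\,\E\int\phi(m_k^s|\vect y)\,\bar g(\vect y)\,d\vect y\le\frac1{\sqrt n}.
\end{equation}
Here $\phi(\cdot|\vect y)$ is the randomized decoder, and we used that $m_k^s$ is uniform and independent of $m^s_{>k}$.

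The conditional mean $\bar\imath_k^s=\E[\imath_k^s|\vect m]$ equals
\[
nC_k^s+O(1)+H(\X;g_k^s,\sB_k^s)-H(\X;f_{k-1}^s,\sA_k^s).
\]
The two terms $H$ are those of levels $k$ and $k-1$, and the second vanishes for $k=1$. Summing,
\[
\sum_{s,k}\mu_k^s\bar\imath_k^s=2n\sum_k\mu_kC_k+O(1)-\sum_k\Delta_k+\sum_s\mu^s_{K+1}H(\X;f_K^s,\sA_{K+1}^s).
\]
Apply \eqref{eq:compete} with $f'=\mathcal N(\vect 0,\sA^s_{K+1})$. The last sum is then at most
\[
\sum_j\lambda_j(P_j)\big(\|\X_j\|^2-n_jP_j\big)+\eta\le\lambda\sum_j\big(\|\X_j\|^2-n_jP_j\big)+\eta\le c+\eta,
\]
by \eqref{eq:wf} and \eqref{eq:power}. Together with \eqref{eq:key}, this gives
\begin{equation}\label{eq:means}
\sum_{s,k}\mu_k^s\bar\imath_k^s\le2n\sum_k\mu_kC_k-\frac h2+\eta,\qquad h:=1+\sum_k\Lambda_k .
\end{equation}

\subsubsection{Fluctuations}
Fix $s$ and drop it from the notation. A subscript $j$ on a vector denotes its part in phase $j$.

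\begin{lemma}\label{lem:geom}
For every phase $j$,
\[
\E\frac{(\|\vect b_{k,j}\|^2-n_jS_{k,j})^2}{h}\le cn\quad(k\le K),\qquad
\E\frac{\langle\vect b_{k,j},\vect b_{k+1,j}-\vect b_{k,j}\rangle^2}{h}\le cn\quad(k<K).
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:geom}.
\end{IEEEproof}

\begin{lemma}\label{lem:pert}
Let $\bar\Z$ be standard normal in $\mathbb R^n$, and let
\begin{equation}\label{eq:G}
G=\langle\vect\beta^*,\bar\Z\rangle-\tfrac12\sum_jq_j\big(\|\bar\Z_j\|^2-n_j\big),
\end{equation}
where $\|\vect\beta^*\|^2=O(n)$ and the fixed numbers $q_j\ge0$ are not all zero. Let $R$ be a smooth function of $\bar\Z$ with $\E R=0$ and $\E\|\nabla R\|^2\le D$. Then, for all $a\in\mathbb R$ and $t>0$,
\[
\Pr[G+R\le a+t]\ge\Pr[G\le a]-\frac c{\sqrt n}\Big(1+\frac Dt\Big).
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:pert}.
\end{IEEEproof}

Given $\vect m$, regard $\imath_k$ as a function of $\bar\Z=\tilde{\mathsf N}_k^{-1/2}\Z_k$. On phase $j$, its gradient is
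\[
\vect\beta_j-q_j\bar\Z_j+\tilde N_{k,j}^{1/2}\Big(\frac{\vect\zeta_{k-1,j}}{A_{k,j}}-\frac{\vect\xi_{k,j}}{B_{k,j}}\Big),
\]
where
\[
\vect\beta_j=\tilde N_{k,j}^{1/2}\Big(\frac{\vect b_{k,j}}{B_{k,j}}-\frac{\vect b_{k-1,j}}{A_{k,j}}\Big),\qquad
q_j=\frac{\tilde N_{k,j}\,p_{k,j}}{A_{k,j}B_{k,j}}.
\]
By Lemma~\ref{lem:geom}, $\E[(\|\vect\beta\|^2-\beta_0^2)^2/h]\le cn$, where
\[
\beta_0^2=\sum_jn_j\tilde N_{k,j}\Big(\frac{S_{k,j}}{B_{k,j}^2}-\frac{2S_{k-1,j}}{A_{k,j}B_{k,j}}+\frac{S_{k-1,j}}{A_{k,j}^2}\Big)
=\sum_jn_j\tilde N_{k,j}\Big(\frac{p_{k,j}}{B_{k,j}^2}+\frac{S_{k-1,j}\,p_{k,j}^2}{A_{k,j}^2B_{k,j}^2}\Big).
\]
Only active layers contribute, and $\beta_0^2\ge n/c$ by (A2).

Let $\vect\beta^*$ be a nearest vector to $\vect\beta$ of norm $\beta_0$. Then $\|\vect\beta-\vect\beta^*\|\le\big|\|\vect\beta\|^2-\beta_0^2\big|/\beta_0$. Write $\imath_k=\bar\imath_k+G+R$, with $G$ as in \eqref{eq:G}. We have $\E[R|\vect m]=0$ and
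\[
D:=\E\big[\|\nabla R\|^2\,\big|\,\vect m\big]\le c\big(D_{k-1}+D_k+\|\vect\beta-\vect\beta^*\|^2\big).
\]
By \eqref{eq:key} and the bounds above, $\E[D/h]\le c$.

The variance of $G$ is $\beta_0^2+\frac12\sum_jn_jq_j^2=nV_k+O(1)$. After a rotation within each phase, the Berry--Esseen theorem applies to $G$ uniformly in $\vect m$. Use Lemma~\ref{lem:pert} with $t=\delta_0h$, where $\delta_0=1/(8\sum_{k\le K}\mu_k)$. Restoring $s$, we obtain
\begin{equation}\label{eq:normal}
\Pr[\imath_k^s\le\tau_k^s\,|\,\vect m]\ge\Phi(u_k^s)-\frac\eta{\sqrt n},\qquad
u_k^s=\frac{\tau_k^s-\bar\imath_k^s-\delta_0h}{\sqrt{nV_k^s}}.
\end{equation}

\subsubsection{Conclusion}
Put $L=n^{-1/2}\sum_k\mu_k(\log M_k-nC_k-\frac12\log n)$. By \eqref{eq:means},
\[
\sum_{s,k}\mu_k^s\sqrt{nV_k^s}\,u_k^s\ge2\sqrt n\,L+\frac h2-\frac h4-c\log(2h)-\eta\ge2\sqrt n\,L-\eta .
\]
Let $u_k$ be the larger of the two values assigned to receiver $k$ in \eqref{eq:normal}. Its two weights average to $\mu_k$, so $\sum_kv_ku_k\ge L-\eta/\sqrt n$. Increase $u_1$ by $\eta/(v_1\sqrt n)$. Since $\Phi$ is Lipschitz, \eqref{eq:VH} and \eqref{eq:normal} give, for every $\vect m$,
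\begin{equation}\label{eq:permsg}
\sum_kv_ku_k\ge L,\qquad\Pr[\hat m_k\ne m_k\,|\,\vect m]\ge\Phi(u_k)-\frac\eta{\sqrt n}\quad(1\le k\le K).
\end{equation}
For an $\eps$-code, the point $\E\,\Phi(\vect u)\in\operatorname{conv}\mathcal E(L)$ is thus at most $\eps+c\vect 1/\sqrt n$ entrywise. The set $\mathcal E(L)$ and its convex hull are closed under increasing coordinates within $[0,1]^K$. By Proposition~\ref{prop:gamma}(a),
\[
L\le\Gamma(\eps+c\vect 1/\sqrt n)\le\Gamma(\eps)+c/\sqrt n .
\]
This is \eqref{eq:conv}.

\section{Proof of Proposition~\ref{prop:gamma}}\label{app:prop}

(a) If $\sum_kv_ku_k$ is bounded below and every $u_k$ is bounded above, then $\vect u$ is bounded. Hence the set $\{(L,\vect x):\vect x\in\mathcal E(L)\}$ is closed. Every point of $\mathcal E(L)$ has a coordinate of size at least $\Phi(L/\sum_kv_k)$. So $\sum_k\epsilon_k<1$ makes $\Gamma(\eps)$ finite. The supremum is attained by Carath\'eodory's theorem and compactness.

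Choose $a>0$ such that $\sum_k(\epsilon_k+t)\le1-2a$ for all small $t$. Write $\eps+t\vect 1$ as a convex combination of points of $\mathcal E(L)$, where $L=\Gamma(\eps+t\vect 1)\ge\Gamma_0(\eps)$. By Markov's inequality, the points with coordinate sum at most $1-a$ carry weight at least $a$. They have the form $\Phi(\vect u)$ with $\vect u$ in a fixed compact set.

Lower all entries of these vectors $\vect u$ by $y\in[0,1]$. Every coordinate of the combination decreases by at least $y/c$, and the new combination lies in $\operatorname{conv}\mathcal E(L-y\sum_kv_k)$. Taking $y=ct$ proves (a).

(b) Let $z_k=\Phi^{-1}(\epsilon_k)<0$. Suppose first that $\sum_kw_k\epsilon_k>w_l$ for some $l$. Write $\eps=(1-\omega)\eps'+\omega\vect 1_l$, where $\vect 1_l$ is the $l$th unit vector. For small $\omega>0$, we have $\Gamma(\eps)\ge\Gamma_0(\eps')$. The derivative of $\Gamma_0(\eps')$ at $\omega=0$ is $\sum_kw_k\epsilon_k-w_l>0$. Hence $\Gamma(\eps)>\Gamma_0(\eps)$.

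Now assume \eqref{eq:crit}, and suppose that $\Gamma(\eps)>\Gamma_0(\eps)$. The lowering argument gives a point of $\operatorname{conv}\mathcal E(\Gamma_0(\eps))$ strictly below $\eps$. So the minimum of $\sum_kw_kx_k$ over the compact set $\mathcal E(\Gamma_0(\eps))$ is less than $\sum_kw_k\epsilon_k$.

By \eqref{eq:crit}, a minimizer has no coordinate equal to one. It is therefore $\Phi(\vect u)$, where $\vect d=\vect u-\vect z\ne\vect 0$ and $\sum_kv_kd_k=0$. The Lagrange condition is $w_k\varphi(u_k)=\nu v_k$ for some $\nu>0$. It says that $u_k^2-z_k^2$ does not depend on $k$. Thus
\[
\sum_kv_k(u_k+z_k)d_k^2=\sum_kv_k(u_k^2-z_k^2)d_k=0 .
\]
The second derivative of $\sum_kw_k\Phi(u_k)$ in the feasible direction $\vect d$ is then
\[
-\nu\sum_kv_ku_kd_k^2=\nu\sum_kv_kz_kd_k^2<0 .
\]
This contradicts minimality.

\section{Proof of Lemma~\ref{lem:tail}}\label{app:tail}
Let $\rho$ be the cosine of the angle between the random vector and $\vect y$. Its density is at most $c\sqrt n(1-\rho^2)^{(n_j-d)/2}$, where $d$ is the codimension plus $3$. Put $u=(1-\rho^2)B/A$ and $\rho_0=\|\vect y\|\sqrt{p/n_j}/B$. Expanding \eqref{eq:metric} gives
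\[
\bar\jmath=\frac{n_j}2\Big[\log\frac BA+1-u-\frac BA(\rho-\rho_0)^2\Big].
\]
Since $u\le e^{u-1}$, the density of $\rho$ multiplied by $e^{\bar\jmath}$ is at most
\[
c\sqrt n\,(eB/A)^{d/2}\,e^{-n_j(\rho-\rho_0)^2/2}.
\]
This function has integral at most $c$ and maximum at most $c\sqrt n$. Finally, $\bar\jmath$ is affine in $\rho$ with slope $\sqrt{n_jp}\,\|\vect y\|/A\ge n/c$. A change of variables gives the density bound.

\section{Proof of Lemma~\ref{lem:stab}}\label{app:stab}

\subsection{Entropy Identities}
Realize all the noises $\Z_\sM$ with one independent Brownian motion for each coordinate. Define
\[
\vect a_\sM=\Y_\sM+\sM\nabla\log f_\sM(\Y_\sM),\qquad\psi(\sM)=\E H(\X;f_\sM,\sM).
\]
For $\sM\preceq\sM'$, differentiating the Gaussian convolution gives
\begin{align*}
\E[\nabla\log f_\sM(\Y_\sM)\,|\,\Y_{\sM'}]&=\nabla\log f_{\sM'}(\Y_{\sM'}),\\
\E[\Y_\sM\,|\,\Y_{\sM'}]&=\Y_{\sM'}+(\sM'-\sM)\nabla\log f_{\sM'}(\Y_{\sM'}).
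\end{align*}
Hence $\E[\vect a_\sM|\Y_{\sM'}]=\vect a_{\sM'}$. For each coordinate $i$, it follows that
\begin{equation}\label{eq:mart}
\E(a_{\sM,i}-a_{\sM',i})^2=\E a_{\sM,i}^2-\E a_{\sM',i}^2 .
\end{equation}

Let $I_i=\E(\partial_i\log f_\sM(\Y_\sM))^2$ and $e_i=\E X_i^2-\sS_{ii}$. Integration by parts gives $\E a_{\sM,i}^2=e_i-\sM_{ii}+\sM_{ii}^2I_i$. By de Bruijn's identity \cite{Stam}, the differential entropy of $\Y_\sM$ has derivative $I_i/2$ in $\sM_{ii}$. Therefore
\begin{equation}\label{eq:dpsi}
\frac{\partial\psi}{\partial\sM_{ii}}=\frac{\E a_{\sM,i}^2-e_i}{2\sM_{ii}^2}.
\end{equation}
The entropy of $\Y_\sM$ lies between that of $\Z_\sM$ and that of a Gaussian vector with the covariance of $\Y_\sM$. So $\psi(r\sM)\to0$ as $r\to\infty$. Integrating \eqref{eq:dpsi} from infinity and using \eqref{eq:mart}, we obtain
\begin{equation}\label{eq:ray}
\frac d{dr}\big[r\psi(r\sM)\big]=\int_r^\infty\frac{\E\|\sM^{-1/2}(\vect a_{r\sM}-\vect a_{t\sM})\|^2}{2t^2}\,dt\ \ge0 .
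\end{equation}
This is the formula for the logarithmic Sobolev deficit used in \cite{ELS}, written along the heat flow.

\subsection{Reduction to a Ray}
We claim that
\begin{equation}\label{eq:bridge}
\sum_s\nu^s\psi(\sA^s)\ge\kappa\sum_s\mu^s\psi(\kappa\sB^s).
\end{equation}
Let $\hat\psi(\sM)=\psi(\sM)+\sum_i(\E a_{\sM_0,i}^2-e_i)/(2\sM_{ii})$. By the first condition in \eqref{eq:hyp}, it suffices to prove \eqref{eq:bridge} for $\hat\psi$.

By \eqref{eq:mart} and \eqref{eq:dpsi}, $\hat\psi$ is nondecreasing in each entry on $\{\sM\preceq\sM_0\}$ and nonincreasing on $\{\sM\succeq\sM_0\}$. It tends to zero along rays, so $\hat\psi(\sM_0)\ge0$. With \eqref{eq:ray}, we get
\[
\hat\psi(\kappa\sB^s)\le\hat\psi(\sM_0),\qquad
\hat\psi(\sA^s)\ge\hat\psi(\theta\sM_0)\ge\hat\psi(\sM_0)/\theta .
\]
The last condition in \eqref{eq:hyp} now gives \eqref{eq:bridge}.

Let $F^s(r)=r\psi(r\sB^s)$ and $W(r)=\int_1^rw=(r-1)^2/(\kappa-1)^2$. Once \eqref{eq:gmean} is established, \eqref{eq:bridge} and integration by parts give
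\[
\E\Delta\ge\sum_s\mu^s\Big[F^s(\kappa)-\int_1^\kappa wF^s\Big]=\sum_s\mu^s\int_1^\kappa W\,(F^s)' .
\]
Each term on the right is nonnegative. So we may fix $s$, drop it from the notation, and bound $\E\|\vect\xi\|^2+\E\|\vect\zeta\|^2$ by $c\int WF'$. Rescale the coordinates so that $\sB=\sI$; this affects only the constants. We write $r$ for $r\sI$ in subscripts.

\subsection{The Auxiliary Density}
For $1\le r\le\kappa$ and an independent standard normal vector $\bar\Z$, let
\[
\phi_r(\vect y)=r\Big[\E\log f_r\big(\vect y+\sqrt{r-1}\,\bar\Z\big)+\frac n2\log(2\pi er)\Big]-\frac n2\log(2\pi e).
\]
Since $f_r$ is a finite Gaussian mixture, $e^{\phi_r}$ has Gaussian tails. Let $\tilde\Y$ have density proportional to $e^{\phi_r}$, and write its differential entropy as $\frac n2\log(2\pi ex)$.

The entropy power inequality \cite{Stam} says that $\tilde\Y+\sqrt{r-1}\,\bar\Z$ has entropy at least $\frac n2\log(2\pi e(x+r-1))$. Its cross-entropy with respect to $f_r$ is no smaller. Therefore
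\[
\log\int e^{\phi_r}=\frac n2\log(2\pi ex)+\E\phi_r(\tilde\Y)\le\frac n2\Big[\log x-r\log\frac{x+r-1}r\Big]\le0,
\]
by concavity of the logarithm.

Put $g=\exp\int_1^\kappa w(r)\phi_r\,dr$. Jensen's inequality gives $\int g\le1$, and \eqref{eq:gmean} follows from the definition of $\phi_r$. The increment $\Y_r-\Y_1$ is centred and independent of $(\X,\Y_1)$, so
\begin{equation}\label{eq:gradg}
\nabla\log g(\Y_1)+\Y_1=\int_1^\kappa w(r)\,\E[\vect a_r\,|\,\X,\Y_1]\,dr .
\end{equation}

\subsection{The Centre}
Choose a constant $r_0$ with $4\sA\preceq r_0\sI$. Define
\[
\bar{\vect a}=\int_{r_0}^\infty\frac{r_0}{t^2}\,\E[\vect a_t|\X]\,dt,\qquad\vect b=\X-\bar{\vect a}.
\]
We have $\nabla\log f_t(\Y_t)=(t\sI-\sS)^{-1}(\E[\X|\Y_t]-\Y_t)$, where $\sS\prec\sI$ and $t\ge4$. Thus $\|\E[\vect a_t|\X]-\X\|\le\frac83\max\|\X\|$, and so $\|\vect b\|\le c\sqrt n$.

Let $\sI\preceq\sM\preceq\sA$ and $t\ge r_0$. Corresponding coordinates of $\Z_\sM$ and $\Z_t$ have squared correlation $(\sM_{ii}-\sS_{ii})/(t-\sS_{ii})\le1/4$. By the Gaussian maximal correlation inequality \cite[Ch.~10]{Janson}, any two square-integrable functions of these two vectors have correlation at most $1/2$. Apply this to each coordinate of $\vect a_\sM$ and $\vect a_t$, given $\X$. It gives
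\[
\E\big\|\vect a_\sM-\E[\vect a_t|\X]\big\|^2\le2\,\E\|\vect a_\sM-\vect a_t\|^2 .
\]
If $r\sI\preceq\sM$, the right side is at most $2\E\|\vect a_r-\vect a_t\|^2$, by \eqref{eq:mart}. Averaging over $t$ and using \eqref{eq:ray}, we obtain
\begin{equation}\label{eq:centre}
\E\|\vect a_\sM-\bar{\vect a}\|^2\le4r_0F'(r)\qquad\text{for }1\le r\le\kappa\text{ and }r\sI\preceq\sM\preceq\sA .
\end{equation}

Since $\vect\zeta=\vect a_\sA-\bar{\vect a}$, averaging \eqref{eq:centre} against $W$ gives $\E\|\vect\zeta\|^2\le c\int WF'$. By \eqref{eq:gradg}, $\vect\xi=\int w(r)\,\E[\vect a_r-\bar{\vect a}\,|\,\X,\Y_1]\,dr$. The Minkowski and Cauchy--Schwarz inequalities give
\[
\E\|\vect\xi\|^2\le4r_0\Big(\int_1^\kappa w\sqrt{F'}\Big)^2\le4r_0\int_1^\kappa\frac{w^2}W\int_1^\kappa WF'=\frac{16r_0}{\kappa-1}\int_1^\kappa WF' .
\]
This proves \eqref{eq:stab}.

\section{Proof of Lemma~\ref{lem:geom}}\label{app:geom}
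The case $k=0$ is trivial, so let $k\ge1$. Couple the enhanced outputs so that $\Y_{k+2}$ is $\Y_{k+1}$ plus independent noise. Let $\mathcal G$ be generated by $U_k$, $\Y_{k+1}$ and $\Y_{k+2}$. For $k=K$, omit $\Y_{k+2}$ and all primed quantities below.

The weight $h_k=1+\sum_{l\ge k}\Lambda_l$ is $\mathcal G$-measurable and at most $h$. Write $T\approx T'$ if $\E[(T-T')^2/h_k]\le cn$.

We use one observation. Suppose that $T_1$ is $\mathcal G$-measurable, that $\E[T_2|\mathcal G]=0$, and that $T_1\approx T\approx T_2$. Then $T\approx0$, because
\[
\E[T_1^2/h_k]+\E[T_2^2/h_k]=\E[(T_1-T_2)^2/h_k]\le cn .
\]

Restrict all vectors to phase $j$. Write $\vect b,\vect\zeta$ for the vectors of level $k$, and $\vect b',\vect\zeta'$ for those of level $k+1$. Let $\Z$ be the noise in $\Y_{k+1}$, and put $N=\tilde N_{k+1,j}$ and $S=S_{k,j}$. By the definitions of $\vect\zeta$ and $\vect\zeta'$, the vectors
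\begin{align*}
\vect x&=\vect b+\Z-\vect\zeta=-(S+N)\nabla_j\log f_k(\Y_{k+1}),\\
\vect x'&=\vect b'+\Z-\vect\zeta'=-A_{k+2,j}\nabla_j\log f_{k+1}(\Y_{k+2})-(\Y_{k+2}-\Y_{k+1})_j
\end{align*}
are $\mathcal G$-measurable. Differentiating the Gaussian mixture $f_k$ gives $\E[\Z|\mathcal G]=N\vect x/(S+N)$. Hence
\[
\vect y=\vect x-\frac{S+N}N\Z=\vect b-\frac SN\Z-\vect\zeta\qquad\text{satisfies}\qquad\E[\vect y|\mathcal G]=\vect 0 .
\]

The vectors $\vect b$ and $\vect b'$ are independent of $\Z$ and have norm at most $c\sqrt n$. So $\langle\vect b,\Z\rangle\approx0$, $\langle\vect b',\Z\rangle\approx0$ and $\|\Z\|^2\approx n_jN$.

Since $\|\X\|^2\le n\P$, the mixture formula also bounds $\|\vect\zeta\|$ and $\|\vect\zeta'\|$ by $c(\sqrt n+\|\Z_{k+1}\|+\|\Z_{k+2}\|)$. This bound is $O(\sqrt n)$ outside an event that contributes $O(1)$ to its fourth moment. By \eqref{eq:key}, the inner product of $\vect\zeta$ or $\vect\zeta'$ with any of $\vect b,\vect b',\Z,\vect\zeta,\vect\zeta'$ is therefore $\approx0$. Expanding the products, we find
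\begin{align*}
\|\vect x\|^2-n_j(S+N)&\approx\|\vect b\|^2-n_jS\approx\langle\vect y,\vect x\rangle,\\
\langle\vect x,\vect x'-\vect x\rangle&\approx\langle\vect b,\vect b'-\vect b\rangle\approx\langle\vect y,\vect x'-\vect x\rangle .
\end{align*}
In each line, the first quantity is $\mathcal G$-measurable and the last has conditional mean zero. The observation proves both claims.

\section{Proof of Lemma~\ref{lem:pert}}\label{app:pert}
It suffices to bound the probability of $\mathcal B=\{G\le a,\ G+R>a+t\}$. Choose $j$ with $q_j>0$, and write $\bar\Z_j=\rho\,\vect e$. Here $\vect e$ is uniform on the unit sphere, and $\rho$ is independent of it, with the chi density $\chi$.

Let $\mathcal A$ be the event that $\rho\ge\sqrt{n_j}/2$ and $|\langle\vect\beta_j^*,\vect e\rangle|\le q_j\sqrt{n_j}/4$. Since $\E\langle\vect\beta_j^*,\vect e\rangle^2\le c$, Chebyshev's inequality gives $\Pr[\mathcal A]\ge1-c/n$. On $\mathcal A$,
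\[
\partial_\rho G=\langle\vect\beta^*_j,\vect e\rangle-q_j\rho\le-q_j\sqrt{n_j}/4 .
\]

The density $\chi$ is unimodal, and $(\log\chi)''\ge-5$ within distance one of its mode. So on the unit interval $\mathcal I$ leading from any $\rho$ towards the mode, $\chi$ is at least $e^{-5/2}\chi(\rho)$. Fix all variables other than $\rho$. Since $R(\rho)^2\le2\int_{\mathcal I}(R^2+(\partial_\rho R)^2)$, we get
\[
\sup_\rho\chi(\rho)R(\rho)^2\le c\,\Xi,\qquad\Xi:=\int\big(R^2+(\partial_\rho R)^2\big)\chi\,d\rho .
\]

On $\mathcal B$, we have $R>t+a-G\ge t$. Changing variables from $\rho$ to $y=a-G$, the conditional probability of $\mathcal A\cap\mathcal B$ is at most
\[
\int_{\mathcal A\cap\{G\le a\}}\frac{\chi R^2}{(t+a-G)^2}\,d\rho\le\frac{c\,\Xi}{\sqrt n}\int_0^\infty\frac{dy}{(t+y)^2}=\frac{c\,\Xi}{t\sqrt n}.
\]
The Gaussian Poincar\'e inequality $\operatorname{Var}R\le\E\|\nabla R\|^2$ gives $\E\,\Xi\le2D$. Hence $\Pr[\mathcal B]\le c/n+cD/(t\sqrt n)$, as required.

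\end{document}
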